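# THE WORST-CASE WORK OF DISTRIBUTED DYNAMIC PROGRAMMING FOR SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many computations of Bertsekas's asynchronous dynamic programming algorithm can change an estimate before a shortest path problem is solved. The problem has $s$ states and $m\ge 2s$ links of positive length, with no parallel links. The estimates are initially infinite except at the destination, and messages on each channel arrive in order. With one processor per state, we show that the worst case is $(m/s)^{s/2}$ to within a factor $2^{O(s)}$. For dense graphs this is $\sqrt{s!}$ to within such a factor, whereas the classical bounds are exponential from below and factorial from above. The same result holds for Ford's sequential relaxation method. If the states are divided among a fixed number $n$ of processors, and each channel carries one message at a time, the worst case is of exact order $s^{\,n^2-n+1}$.

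## 1. Introduction

An asynchronous algorithm spares its processors the need to wait for each other. In return, a processor may act on information that is about to be superseded, and may cause others to do the same. Bertsekas [1] introduced a model of asynchronous dynamic programming in which the state space is partitioned among computation nodes, and transmissions to different neighbors are timed independently. He proved convergence for a wide class of monotone problems, and convergence in finite time for shortest path problems. A bound on elapsed time does not, however, limit the work done by the faster nodes. This paper asks how often the nodes can be made to revise their estimates, and how the answer depends on the number of nodes that share the problem.

With one state per node the algorithm is the asynchronous Bellman–Ford algorithm. It is known that it can require exponentially many messages ([2], Section 6.4; [3], Section 15.4). Ford's method [4], which relaxes one link at a time in arbitrary order, can likewise require exponentially many steps (see [5] for the history). For $s$ states, the lower bounds known to us are of the form $c^s$. The upper bound that is independent of the link lengths comes from counting simple paths [3], and is factorial. Counting of paths and cycles also underlies the bounds of [6] for policy iteration, and factorial path exploration has been discussed for a different protocol, BGP, after a route is withdrawn [7]. Polynomial message bounds are available for approximate solutions [8] and under random delays [9]. Recent work [10] gives explicit bounds on elapsed time. We are not aware of a sharp worst-case bound for one state per node, or of any study of the worst case as a function of the number of nodes.

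We show that the true growth for dense graphs is $\sqrt{s!}$, up to a factor $2^{O(s)}$. Thus no exponential upper bound is valid, and yet only about the square root of the number of paths can ever be tried. The main difficulty is the upper bound. It depends on lengths being added along a path, and fails for general monotone link costs. For a fixed number $n$ of nodes, with one message at a time on each channel, the worst case is polynomial in $s$ of degree exactly $n^2-n+1$. The degrees for one, two and three nodes are $1$, $3$ and $7$.

Sections 2 and 3 describe the problem and the computation model. Section 4 treats an unrestricted number of nodes, and Section 5 a fixed number.

## 2. Problem Formulation

Let $S=\{1,\dots,s\}$, $s\ge2$, be a set of *states*, with state 1 as the destination. We are given $m$ *links*, which are distinct ordered pairs of distinct states. Link $(x,y)$ has a length $a_{xy}>0$, and every state has a path to the destination. For $J:S\to[0,\infty]$ define

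$$T(J)(1)=0,\qquad T(J)(x)=\min_{y:\,(x,y)\text{ is a link}}\{a_{xy}+J(y)\},\quad x\ne1. \tag{1}$$

The shortest distances form a fixed point of $T$. We always start from

$$\bar J(1)=0,\qquad \bar J(x)=\infty,\quad x\neq 1. \tag{2}$$

Some restriction on the initial condition is needed. As noted in [1], when the initial estimates are zero even the number of synchronous iterations depends on the link lengths.

It is convenient to write paths in the direction in which information travels. A *route* is a sequence $P=(v_0,\dots,v_k)$ such that $v_0=1$ and $e_j=(v_j,v_{j-1})$ is a link for $j=1,\dots,k$. The *height* $h_j$ of $v_j$ on $P$ is the total length of $e_1,\dots,e_j$. Thus $0=h_0<h_1<\dots<h_k$, and $h_k$ is the length of the route.

## 3. The Computation Model

We use the model of [1]. The set $S$ is partitioned into sets $S_1,\dots,S_n$, and *node* $i$ owns the states of $S_i$. For $j\ne i$ there is a *channel* $(j,i)$ if some link $(x,y)$ has $x\in S_i$ and $y\in S_j$. Node $i$ keeps its *estimates* for $S_i$ in a buffer $B_{ii}$. For each channel $(j,i)$ it keeps values for $S_j$ in a buffer $B_{ij}$. All buffers initially agree with (2).

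There are two kinds of operation.

1) A *transmission* on $(j,i)$ reads $B_{jj}$ when it starts, and writes these values into $B_{ij}$ when it ends.

2) A *computation* at $i$ reads the buffers of $i$ when it starts. It evaluates (1) for all $x\in S_i$ from these values, and writes the results into $B_{ii}$ when it ends.

The starts and ends of operations are called *events*. They form a sequence, the *schedule*, in which simultaneous events are listed in some order. A *revision* is the end of a computation that changes $B_{ii}$. The first assumption below is in force throughout. The second is used only in Section 5.

**Assumption (I):** Computations at the same node do not overlap, and transmissions on the same channel end in the order in which they start.

**Assumption (II):** Transmissions on the same channel do not overlap.

Our upper bounds need no fairness condition. Our lower bounds use finite schedules in which no two operations overlap. These can be continued cyclically so as to satisfy the fairness condition of [1].

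Since $T$ is monotone and $T(J)\le\bar J$ for every $J$, induction on the events shows that every buffer is nonincreasing. Every value held in a buffer for a state $y$ is a present or past estimate of $y$.

We attach a route to each finite estimate. The estimate at the destination has the route $(1)$. Suppose the estimate of $x$ decreases, and choose a link $(x,y)$ attaining the minimum in (1). The value read for $y$ is an earlier finite estimate, and we append $x$ to its route. We say that the resulting route is *adopted* at this event. Its length is the new estimate. Consequently:

**(R1)** Each proper initial part of an adopted route was adopted strictly earlier.

**(R2)** If two adopted routes end at the same state and have different lengths, the longer was adopted strictly earlier.

These properties imply that an adopted route repeats no state. Different decreases adopt different routes, so the number of revisions is at most the number of nontrivial adopted routes.

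## 4. Analysis for an Unrestricted Number of Nodes

The principal result is as follows.

**Proposition 1:** (a) Let Assumption (I) hold, with initial condition (2). For every partition and every schedule, the number of revisions is at most

$$2^{22s}\,(m/s)^{s/2}. \tag{3}$$

(b) Let $2s\le m\le s(s-1)$. There is a problem with $s$ states, at most $m$ links and symmetric positive integer lengths for which, with one state per node, some schedule of nonoverlapping operations produces at least

$$2^{-4s}\,(m/s)^{s/2} \tag{4}$$

revisions.

No effort has been made to optimize the constants. To prove (a) we show that an adopted route is identified by $O(s)$ bits together with at most $s/2$ choices, each among

$$d=\lceil m/s\rceil$$

links. The schedule enters only through the first of the following three lemmas.

**Lemma 1:** Let $P$ and $Q$ be adopted routes with the same set of states, and let $\xi$ be a real number. If equally many states have height at most $\xi$ on $P$ and on $Q$, then these are the same states.

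**Proof:** Otherwise there are states $x,y$ whose heights satisfy

$$h_P(x)\le\xi<h_Q(x),\qquad h_Q(y)\le\xi<h_P(y).$$

Write $P_x$ for the initial part of $P$ ending at $x$, and similarly for the others. In order of adoption, $P_x$ precedes $P_y$ by (R1), and $P_y$ precedes $Q_y$ by (R2). Likewise $Q_y$ precedes $Q_x$ by (R1), and $Q_x$ precedes $P_x$ by (R2). This is impossible. Q.E.D.

We next associate an ordered rooted tree with each adopted route $(v_0,\dots,v_k)$, $k\ge1$. It is a variant of the Cartesian tree [11], in which the links of the graph are examined $d$ at a time. Ties in length are broken by a fixed order of the links.

The vertices of the tree are called *cells*. A cell $X$ has an interval of indices $[p,q]$, a set of states $V(X)=\{v_p,\dots,v_q\}$, and a set of links $U(X)$. The links of $U(X)$ have both ends in $V(X)$ and include $e_{p+1},\dots,e_q$. The root has the interval $[0,k]$ and all links with both ends on the route. A cell with $p=q$ is a leaf. A cell with $p<q$ is *inner*, and is split as follows.

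1) Let $C(X)$ consist of the $\min\{d,|U(X)|\}$ longest links of $U(X)$.

2) Cut $[p,q]$ between $j-1$ and $j$ whenever $e_j\in C(X)$. The resulting intervals, from left to right, are those of the children of $X$. There may be only one child.

3) For each child $Y$, let $U(Y)$ consist of the links of $U(X)\setminus C(X)$ with both ends in $V(Y)$.

The construction ends because the sets $U$ shrink. For an inner cell $X$, let $u(X)$ be the largest number $2^z$, $z\in\mathbb Z$, not exceeding the smallest length in $C(X)$. For each child $Y$ of $X$ put $w(Y)=u(X)$. Then

$$a_e\ge u(X)\ \ \text{for } e\in C(X),\qquad a_e<2w(Y)\ \ \text{for } e\in U(Y). \tag{5}$$

If $Y$ is not the root and has interval $[p,q]$, let

$$c(Y)=\lceil h_q/w(Y)\rceil-\lceil h_p/w(Y)\rceil. \tag{6}$$

This is the number of integer multiples of $w(Y)$ in $[h_p,h_q)$.

The *type* of the route consists of the shape of the ordered tree and the numbers $c(Y)$. It does not record states, links, or the numbers $u$ and $w$. It does determine all the intervals, because the leaves are $0,\dots,k$ from left to right.

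**Lemma 2:** There are at most $2^{20s}$ types.

**Proof:** The sets $C(X)$ of one tree are pairwise disjoint. For a cell and its descendant this follows from rule 3), and any other two cells have disjoint sets of states. Hence at most $m/d\le s$ inner cells have $|C(X)|=d$. Every other inner cell has $C(X)=U(X)$, so all its children are leaves. Such cells have disjoint intervals, and there are at most $s/2$ of them. There are therefore at most $3s/2$ inner cells, and fewer than $3s$ cells in all.

Let $Y$ be an inner cell other than the root. By (5), $u(Y)\le w(Y)$. *Mark* $Y$ if the inequality is strict, and define

$$b(Y)=\begin{cases}c(Y)&\text{if $Y$ is marked,}\\[2pt] c(Y)-\sum_{Z\text{ child of }Y}c(Z)&\text{otherwise.}\end{cases}$$

Since $c=0$ at the leaves, the shape, the marks and the numbers $b$ determine the type.

Suppose $Y$ is unmarked. Its children then have the same value of $w$ as $Y$. So $b(Y)$ counts the multiples of $w(Y)$ in the intervals $[h_{j-1},h_j)$ of the links $e_j$ cut at $Y$. By (5) each such interval contains at most two multiples. Each link is cut once, so these numbers $b(Y)$ are nonnegative and have sum at most $2k$.

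Suppose $Y$ is marked and has interval $[p,q]$. Then

$$b(Y)\le 1+\sum_{p<j\le q}a_{e_j}/w(Y).$$

For fixed $j$, the marked cells containing both $j-1$ and $j$ lie on one branch of the tree. Their values of $w$ are distinct powers of two, all greater than $a_{e_j}/2$. The total contribution of $e_j$ is therefore less than $2(1+\tfrac12+\tfrac14+\cdots)=4$.

It follows that $\sum_Y b(Y)\le 2k+3s/2+4k\le 8s$. There are at most $4^{3s}$ shapes. For each shape there are at most $2^{3s}$ markings and at most $\binom{11s}{3s}\le2^{11s}$ choices of the numbers $b$. Q.E.D.

**Lemma 3:** At most $(2d)^{s/2}$ adopted routes have a given set of states and a given type.

**Proof:** Consider the family of these routes. We say that $v_0,\dots,v_p$ *determine* an object if it is the same for all routes of the family that begin with these states. We first prove:

(i) If a cell $Y$ has interval $[p,q]$, then $v_0,\dots,v_p$ determine $V(Y)$ and $U(Y)$.

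This holds for the root. Suppose it holds for the parent $X$ of $Y$. The left end of $X$ is at most $p$, so $V(X)$, $U(X)$, $C(X)$ and $w=u(X)$ are determined. It suffices to determine $V(Y)$.

If $Y$ is the last child of $X$, then

$$V(Y)=V(X)\setminus\{v_0,\dots,v_{p-1}\}. \tag{7}$$

Otherwise $e_{q+1}\in C(X)$. The height $h_p$ is determined, because there are no parallel links. Hence so is

$$\xi=w\big(\lceil h_p/w\rceil+c(Y)\big)=w\lceil h_q/w\rceil.$$

By (5), each of the routes in question satisfies

$$h_q\le\xi<h_q+w\le h_{q+1}.$$

Each thus has exactly $q+1$ states of height at most $\xi$. By Lemma 1 the set $\{v_0,\dots,v_q\}$ is determined, and with it $V(Y)$. This proves (i).

For $j=1,\dots,k$, let $X_j$ be the cell at which $e_j$ is cut, so that $e_j\in C(X_j)$. This is the lowest cell containing both $j-1$ and $j$. Let $q(j)\ge j$ be the right end of its interval. The function $q(\cdot)$ depends only on the type. We claim:

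(ii) The states $v_0,\dots,v_{j-1}$ determine $V(X_j)$ and $C(X_j)$. If $q(j+1)=q(j)$, they also determine $C(X_{j+1})$.

The first statement follows from (i). In the second, $X_j$ contains $j$ and $j+1$, so $X_{j+1}$ is $X_j$ or a descendant of it. Every cell strictly below $X_j$ on the branch down to $X_{j+1}$ has the interval $[j,q(j)]$. Its set of states is therefore $V(X_j)\setminus\{v_0,\dots,v_{j-1}\}$. The sets $U$ and $C$ of these cells are then determined successively by rules 1) and 3). This proves (ii).

Divide $1,\dots,k$ into *runs*, that is, maximal intervals on which $q(\cdot)$ is constant. A run with last index $j$ is *closed* if $q(j)=j$, and *open* otherwise. We count the possibilities for the states of a run of $r$ indices, given all earlier states.

If $j$ and $j+1$ both belong to the run, the single link $e_{j+1}$ identifies both $v_j$ and $v_{j+1}$. By (ii) there are at most $d$ choices for it. A single state $v_j$ also has at most $d$ choices, through $e_j$. An open run therefore has at most

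$$d^{\lceil r/2\rceil}\le d^{(r+1)/2} \tag{8}$$

possibilities.

Now let the run be closed, with last index $j$. If $r=1$, then $v_j$ is the only state of $V(X_j)$ not already used, so there is one possibility. If $r\ge2$, choose the first $r-2$ states as above. The states $v_{j-1}$ and $v_j$ are then the two unused states of $V(X_{j-1})$, in one of two orders. This gives at most

$$2d^{\lceil (r-2)/2\rceil}\le 2d^{(r-1)/2} \tag{9}$$

possibilities.

Finally, there are no more open runs than closed runs. Let $j$ end an open run, and put $j^*=q(j+1)$. The cell $X_j$ contains $j$ and $j+1$, so $q(j+1)\le q(j)$. Since the run ends at $j$,

$$j^*<q(j). \tag{10}$$

The cell $X_{j+1}$ contains $j^*-1$ and $j^*$ and has right end $j^*$. Hence $q(j^*)=j^*$, and $j^*$ ends a closed run. Suppose a later open run, ending at $j'>j$, gave the same $j^*$. Then $j'<j^*$, so $X_{j+1}$ would contain $j'-1$ and $j'$. This gives $q(j')\le j^*$, contrary to (10) for $j'$. The map $j\mapsto j^*$ is thus injective.

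When the bounds for all runs are multiplied, the exponent of $d$ is therefore at most $k/2$. At most $k/2$ runs contribute the factor 2 in (9). Q.E.D.

**Proof of Proposition 1:** (a) There are at most $2^s$ sets of states. Since $m\ge s-1$, we have $d\le 2m/s$. By Lemmas 2 and 3, the number of nontrivial adopted routes is at most $2^s\,2^{20s}(4m/s)^{s/2}$, which is (3).

(b) Put

$$L=\lfloor (s-1)/2\rfloor,\qquad \kappa=\lfloor m/(2s)\rfloor,\qquad \beta=2\kappa+1.$$

Then $1\le\kappa\le L$. Divide $1,\dots,L$ into consecutive blocks of size $\kappa$, the last possibly smaller. The states are *hubs* $g_0,\dots,g_L$, of which $g_0$ is the destination, and for each block $I$ a *pool* of states numbered $1,\dots,|I|$. Whenever $\ell\in I$ or $\ell+1\in I$, join $g_\ell$ to state number $r$ of the pool of $I$ by two opposite links of length $r\beta^{L-\ell}$. If $s$ is even, join one further state to $g_0$ by two opposite links of length 1. There are $s$ states and at most $s(\kappa+1)\le m$ links.

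Let $r=(r_1,\dots,r_L)$ be a vector whose entries on each block $I$ form a permutation of $1,\dots,|I|$. It defines a route

$$P(r)=(g_0,y_1,g_1,\dots,y_L,g_L),$$

where $y_\ell$ is state number $r_\ell$ of the pool of the block containing $\ell$.

Suppose $r$ and $r'$ first differ at $\ell$, with $r'_\ell<r_\ell$. Let $h$ be the common height of $g_{\ell-1}$. The two routes visit the same set of states after $g_{\ell-1}$. On $P(r)$ each of these has height at least $h+r_\ell\beta^{L-\ell+1}$. On $P(r')$ each has height at most

$$h+r'_\ell\beta^{L-\ell+1}+2\kappa(\beta^{L-\ell}+\dots+1)=h+(r'_\ell+1)\beta^{L-\ell+1}-1, \tag{11}$$

which is strictly smaller.

Take the vectors in decreasing lexicographic order. Traverse the first route entirely, and each later route from the point where it leaves the preceding one. To traverse a step from $y$ to $x$, transmit from $y$ to $x$ and then compute at $x$. Since every transmission is followed by a computation at its receiver, such a step has the effect

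$$J(x):=\min\{J(x),\,a_{xy}+J(y)\}. \tag{12}$$

By (11) and induction, each step is a revision, and after a route has been treated the estimates along it equal its heights.

The number of revisions is therefore at least $\prod_I|I|!$. Using $\kappa^{t}/t!\le e^{\kappa}$, we obtain

$$\prod_I|I|!\ \ge\ \kappa^Le^{-\kappa\lceil L/\kappa\rceil}\ \ge\ \kappa^{s/2-1}e^{-s}.$$

Since $m/(4s)\le\kappa\le2^s$ and $e<4$, this is at least (4). Q.E.D.

Ford's method consists of steps (12) that strictly decrease $J(x)$, taken in any order. The proof of (a) used only (R1) and (R2), which hold for that method, and the schedule in (b) is an execution of it. Both bounds therefore apply to Ford's method. In particular, no bound of the form $c^s$ holds for it, even with symmetric positive lengths. With a single block, the construction gives at least $L!$ steps on a complete bipartite graph with $2L+1$ states.

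The bounds also apply to the event-driven algorithm in which each improvement is queued for transmission to the neighbors, as in [3]. Properties (R1) and (R2) hold there too. Emptying the queue from $y$ to $x$ has the effect (12) in the schedule of (b). The number of messages lies between the number of improvements and $s$ times one more than that number. The worst-case message complexity on $s$ states is thus $\sqrt{s!}$ to within a factor $2^{O(s)}$.

The convergence theory of [1] rests on monotonicity. The next proposition shows that the square root in (3) requires more than this.

**Proposition 2:** On the complete graph with $s$ states, replace $a_{xy}+J(y)$ in (1) by $f_{xy}(J(y))$. There are continuous, strictly increasing functions $f_{xy}$, with $f_{xy}(h)>h$ for finite $h$ and $f_{xy}(\infty)=\infty$, such that some schedule with one state per node adopts every route without repeated states. It produces at least $(s-1)!$ revisions.

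**Proof:** Give each such route $P=(1,v_1,\dots,v_k)$ the value $\phi(P)=\sum_{j=1}^k v_j(s+1)^{-j}$. If $P$ ends at $y$ and avoids $x$, prescribe $f_{xy}(\phi(P))=\phi(Px)$. Neither of two distinct such routes ending at $y$ is an initial part of the other. Their values are therefore ordered by their first differing state, and appending $x$ preserves the order. The prescribed values are thus strictly increasing and lie above the diagonal. Extend them by linear interpolation, with slope 1 outside their range. Links leaving the destination play no role.

Traverse the tree of routes depth first, taking larger states first. At each step forward, transmit along the new link and compute. The estimate at the end of $P$ stays equal to $\phi(P)$ while its extensions are explored, since they do not return to that state. The routes ending at any one state are met in decreasing order of value. Each is therefore adopted. Q.E.D.

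## 5. Analysis for a Fixed Number of Nodes

With a single node there are fewer than $s$ revisions. We now determine how this number grows as nodes are added.

**Proposition 3:** Let $N=n^2-n+1$, and let the initial condition be (2).

(a) Under Assumptions (I) and (II), every problem with $s$ states, partitioned among $n$ nodes, has at most $n(20s)^N$ revisions under every schedule.

(b) If $s\ge3n^3$, there are an acyclic problem with $s$ states, a partition among $n$ nodes, and a schedule of nonoverlapping operations with at least $\big(s/(6n^3)\big)^N$ revisions.

Thus for fixed $n$ the worst case under (I) and (II) is $\Theta(s^{\,n^2-n+1})$.

A *period* is a finite stretch of consecutive events. For a set $K$ of channels, call a period *$K$-quiet* if no buffer $B_{ij}$ belonging to a channel $(j,i)\notin K$ changes during it. The following lemma adapts the finite convergence argument of [1] to such a period.

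**Lemma 4:** Let (I) and (II) hold. Consider a $K$-quiet period and a set $A$ of nodes that contains the sender of every channel in $K$. Call a stretch of events a *round* if it contains the end of a computation at each node of $A$ and the end of a transmission on each channel of $K$. If the period begins with $4s$ consecutive rounds, then after these rounds no buffer $B_{ii}$ with $i\in A$, and no buffer $B_{ij}$ with $(j,i)\in K$, changes during the period.

**Proof:** Let $S_A$ be the set of states owned by nodes of $A$. Consider a link $(x,y)$ with $x\in S_i$, $x\ne1$, $i\in A$ and $y\in S_j$. Call it *live* if $j=i$ or $(j,i)\in K$, and *frozen* otherwise. A live link has $y\in S_A$. For a frozen link, the value $B_{ij}(y)$ is constant during the period.

For $x\in S_A$, let $\gamma(x)$ be the minimum of the estimate of $x$ at the start of the period and the numbers $a_{xy}+B_{ij}(y)$ for its frozen links. Let $D(x)$ be the minimum, over paths of live links starting at $x$, of the length of the path plus the value of $\gamma$ at its end. The empty path is allowed. The minimum is attained by a path with at most $s-1$ links.

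Up to the end of the period, every estimate of $x\in S_A$ is at least $D(x)$. Before the period this holds because estimates are nonincreasing. During the period it follows by induction on the events. Indeed, a value read for a live link is a present or past estimate, and a value read for a frozen link is at least its constant value.

Any two consecutive rounds contain an entire computation at each node of $A$ and an entire transmission on each channel of $K$. After two rounds the estimates on $S_A$ are therefore at most $\gamma$. Each further four rounds propagate the bounds across one more live link. After $4s-2$ rounds the estimates equal $D$, and after two more rounds so do the buffers of the channels in $K$. None of these can then decrease. Q.E.D.

**Proof of Proposition 3:** (a) Let $F(r)$ be the supremum of the number of revisions in a $K$-quiet period with $|K|\le r$. Lemma 4, with $K=\emptyset$ and $A=\{i\}$ for each $i$, gives $F(0)\le4sn$.

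Let $|K|=r\ge1$, and let $A$ be the set of senders of channels in $K$. Cut successive shortest rounds from the start of the period, stopping after $4s$ of them. If fewer are completed, regard the incomplete remainder as one more piece. This gives at most $4s$ pieces. Whatever follows them is $\emptyset$-quiet by Lemma 4.

Delete the last event of a piece. The remaining stretch is not a round, so one of two cases occurs.

1) No transmission on some channel of $K$ ends in the stretch. The buffer of that channel does not change.

2) No computation ends at the sender $j$ of some channel $(j,i)\in K$. All transmissions on $(j,i)$ that start in the stretch then carry the same values. By (II), at most one transmission on it was already in progress. So $B_{ij}$ changes at most twice.

In either case, deleting at most two transmission events leaves at most three periods, each quiet for a set of $r-1$ channels. Hence

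$$F(r)\le4s\,[3F(r-1)+1]+4sn.$$

By induction $F(r)\le n(20s)^{r+1}$. Every period is quiet for the set of all channels, of which there are at most $n(n-1)=N-1$. This proves (a).

(b) We construct $N$ nested loops. Write $c_i$ for a computation at $i$, and $t_{ji}$ for a transmission from $j$ to $i$. A schedule of nonoverlapping operations is a word in these symbols. A *move* from node $j$ to node $i$ has the word $t_{ji}c_i$ if $j\ne i$, and the word $c_i$ if $j=i$.

We define stages $\ell=1,\dots,N$. Each has a word $W_\ell$ and a distinguished symbol, its *clock*.

1) There are $(n-1)^2$ ordered pairs $(j,i)$ of distinct nodes with $i\ne j+1$. List them with $(n,1)$ last. They index the first $(n-1)^2$ stages. The word of stage $(j,i)$ is that of the closed walk
$$1,2,\dots,j,\ i,i+1,\dots,n,\ 1,$$
where the walk stops at $i$ if $i=1$. The clock is $t_{ji}$.

2) The last $n$ stages correspond to the nodes $i=1,\dots,n$, in this order. The word is $c_1$ for $i=1$, and $t_{i-1,i}c_i$ for $i>1$. The clock is $c_i$.

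The order of the stages ensures the following property:

$$\text{the clock of stage $\ell$ occurs once in $W_\ell$, and in no $W_{\ell'}$ with $\ell'>\ell$.} \tag{13}$$

Let $M=\lfloor s/(3nN)\rfloor\ge1$. Node 1 owns the destination and a state $z_0$, and there is a link $(z_0,1)$ of length 1. Suppose $W_\ell$ consists of $\lambda\le2n-1$ moves. Stage $\ell$ has new states $y_1,\dots,y_{\lambda M-1}$ and $z_\ell$. With $y_0=z_{\ell-1}$, its links are

$$(y_t,y_{t-1})\ \text{ of length }1,\qquad 1\le t<\lambda M,$$

$$(z_\ell,y_{\lambda r-1})\ \text{ of length }(M+1-r)\,s^{N-\ell+1},\qquad 1\le r\le M.$$

In a stage of the first kind, the owners of $y_0,y_1,\dots$ follow the closed walk repeatedly, and node 1 owns $z_\ell$. In the stage of node $i$, that node owns all the new states. The construction uses at most $2+(2n-1)NM\le s$ states. Give each remaining state a link to the destination and an arbitrary owner.

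The routes ending at $z_N$ correspond to the vectors $r\in\{1,\dots,M\}^N$, where $r_\ell$ specifies the link used at $z_\ell$. Their lengths strictly decrease as $r$ increases lexicographically. This holds because $M\le s$ and a route has fewer than $s$ links of length 1.

The moves between the owners of successive states of route $r$, from $z_0$ onward, form a word $W_1[r_1]\cdots W_N[r_N]$. Here $W_\ell[\rho]$ equals $W_\ell^{\,\rho}$ in a stage of the first kind, and $W_\ell\,c_i^{\,\rho-1}$ in the stage of node $i$.

Begin the schedule with one computation at node 1, which gives $z_0$ its final estimate. After any further word $\Sigma$, the estimate of a state of the stages is the least length of a route to it whose word, from $z_0$ onward, is a subsequence of $\Sigma$. This follows by induction on $\Sigma$, together with the corresponding statement for $B_{ij}$ in which $t_{ji}$ is appended to the word of the route.

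We continue the schedule with $\Sigma_1$, where

$$\Sigma_{N+1}\text{ is empty},\qquad \Sigma_\ell=(W_\ell\,\Sigma_{\ell+1})^M.$$

The copies of $W_\ell$ in this recursion are indexed by the vectors $(r_1,\dots,r_\ell)$. We claim that the shortest initial part of $\Sigma_1$ containing $W_1[r_1]\cdots W_\ell[r_\ell]$ as a subsequence ends exactly with copy $(r_1,\dots,r_\ell)$ of $W_\ell$.

Assume the claim for $\ell-1$, the initial part being empty when $\ell=1$. That part is followed by a copy of $\Sigma_\ell$. The word $W_\ell[r_\ell]$ is a subsequence of the first $r_\ell$ copies of $W_\ell$ there. It cannot be completed sooner. It contains the clock $r_\ell$ times, and by (13) the $r_\ell$-th occurrence of the clock in $\Sigma_\ell$ is in the $r_\ell$-th copy of $W_\ell$. Moreover, as many symbols follow the last clock in $W_\ell[r_\ell]$ as follow the clock in $W_\ell$. This proves the claim.

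Taking $\ell=N$, we find that the routes to $z_N$ become available one at a time, in increasing lexicographic order. Each is shorter than all its predecessors. There are thus at least $M^N$ revisions, and $M\ge s/(6nN)\ge s/(6n^3)$. Q.E.D.

## 6. Conclusions

For positive lengths, the initial condition (2), and channels that preserve order, the worst-case number of revisions has been determined in two regimes. With one state per node and $m\ge2s$, it is $(m/s)^{s/2}$ up to a factor $2^{O(s)}$. With a fixed number $n$ of nodes and one message at a time on each channel, it is $s^{\,n^2-n+1}$ up to a constant factor. In the latter case, each of the $n(n-1)$ independently timed channels raises the degree of the centralized bound by one. These are statements about unfavorable timing, and are consistent with the good average behavior under random delays shown in [9]. The precise exponential factor in the first regime, and the transition between the two regimes, remain open.
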